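# Long-Horizon Schrödinger Bridges for Swarms with Hessian Alignment: A Transition at Decay Exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order mean-field Schrödinger bridge with spatial endpoint constraints tells a swarm where to be, but not how to move when it gets there. We ask whether, over a long horizon $T$, the optimally steered swarm arrives as a flock. We treat pure velocity alignment in $\mathbb R^d$ whose communication weight is the Hessian of a convex function, under moment and entropy conditions on the data. This class contains the Cucker–Smale model on the line. If the weight is comparable to $(1+|x|)^{-\beta}$ with $\beta<2/3$, the optimal cost is $\frac d2\log T+O(1)$. The relative terminal velocities then stay bounded in probability, and prescribing them costs only $O(1)$ more. If the weight decays with an exponent $\beta>2/3$, the cost equals the non-interacting one, $\frac{3d}2\log T+\text{const}$, up to $o(1)$. The agents then fly through the target with Gaussian velocities of order $\sqrt T$, and prescribing the velocities raises the cost to $2d\log T+O(1)$. At $\beta=2/3$, weak and strong coupling give different growth rates.

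## I. INTRODUCTION

A swarm gathered in a target region is often useful only if it stays together. Agents that reach the region with similar velocities form a flock. Agents that converge on it from all sides at high speed produce the same snapshot and scatter immediately afterwards.

This work asks which outcome a minimum-energy controller produces when it has ample time. The framework is the bridge problem of Eldesoukey, Haider, Napolitano, Chen, and Halder [1], where the endpoint positions are prescribed and the optimization selects the velocities. Their example shows the velocity marginals narrowing over a unit horizon. Over long horizons two effects compete: alignment damps relative motion, while noise spreads the swarm and thereby weakens the alignment.

Scaling suggests where the balance tips. Free noisy agents separate like $t^{3/2}$, so a weight $|x|^{-\beta}$ damps them at rate $t^{-3\beta/2}$, which is integrable exactly when $\beta>2/3$. Scaling alone does not settle the question, because the controller can reshape the swarm to exploit the interaction, and the terminal constraint forces all agents into close range. Nor does it predict that the growth rate of the cost jumps at the threshold.

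**Related works.** Bridges for Cucker–Smale swarms were introduced in [2], and a non-cooperative counterpart was studied in [3]. Like [1], these works fix the horizon. Long horizons are understood for non-interacting confined Langevin particles [4] and for first-order particles with uniformly convex attraction [5]. In [4], the partially and fully constrained costs both stay bounded, and the free terminal velocities become Maxwellian. Both analyses rely on an equilibrium of the prior, which we do not have. We know of no earlier long-horizon asymptotics for interacting inertial bridges. For comparison, the noiseless Cucker–Smale model flocks unconditionally for all $\beta\le1$ [6], [7].

We borrow several ideas. The change of variables in Section III is the first-order reduction of deterministic alignment models, known on the line [8] and for Hessian weights [9], [10]. Such weights arise from anticipation [11]. Freezing the mean field and then taking a fixed point is the method of [3], and centering Gaussian bounds on a deterministic flow follows [12]. Our threshold is a large-scale counterpart of the Hölder exponent $1/3$ for weak uniqueness of degenerate diffusions [13].

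**Contributions.** For Hessian weights and the data of Section II, we determine the optimal cost, with and without a terminal velocity constraint, on both sides of $\beta=2/3$. We also determine the size of the relative terminal velocities along every nearly optimal family. Below the threshold we assume two-sided power bounds on the weight, and above it only an upper bound. At the threshold we treat weak and strong coupling. The lower bounds hold for all admissible controls, so we need neither convexity of the problem nor existence of minimizers. Positional forces, and nonconstant scalar weights in dimension $d\ge2$, are not covered.

**Organization.** Section II states the problem and Section III reduces it. Sections IV and V treat slow and fast decay, the latter including the threshold. Section VI gives an example.

## II. MAIN PROBLEM

### A. Setting

Let $\Phi\in C^2(\mathbb R^d)$ be even and convex, and let $\psi=\nabla^2\Phi$. We take the pairwise interaction $\Psi(x,v)=-\psi(x)v$, with mean-field force
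$$b_t[p_t](x,v)=-\int\psi(x-\tilde x)(v-\tilde v)\,p_t(\mathrm d\tilde x,\mathrm d\tilde v).$$
The controlled phase-space law obeys
$$\partial_tp_t+v\cdot\nabla_xp_t+\nabla_v\cdot\big(p_t(b_t[p_t]+u_t)\big)=\tfrac{\sigma^2}2\Delta_vp_t.\tag{1}$$
We always assume, for some $K>0$ and $\beta\ge0$,
$$0\preceq\psi(x)\preceq K(1+|x|)^{-\beta}I_d.\tag{H1}$$
Where stated, we also assume, for some $k>0$,
$$\psi(x)\succeq k(1+|x|)^{-\beta}I_d.\tag{H2}$$
On the line, every even, continuous, nonnegative weight is a Hessian. In any dimension, $\Phi=(1+|x|^2)^{1-\beta/2}$ satisfies both conditions when $\beta<1$.

Write $H(q)=\int q\log q$. The snapshots $q_0,q_T$ are fixed probability densities with finite second moments, and $H(q_T)<\infty$. Despite its subscript, $q_T$ does not vary with $T$. The prior $\gamma_0$ has position marginal $q_0$ and satisfies $\int e^{c|v|}\gamma_0<\infty$ for some $c>0$.

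### B. Problem Formalism

A pair $(u,p)$ is *admissible* if $p$ is a narrowly continuous curve of probability measures that solves (1) in distributions, $p_0$ has position marginal $q_0$, $\int_0^T\!\int|v|\,\mathrm dp_t\,\mathrm dt<\infty$, and
$$J(u,p):=\mathrm{KL}(p_0,\gamma_0)+\frac1{2\sigma^2}\int_0^T\!\!\int|u_t|^2\,\mathrm dp_t\,\mathrm dt<\infty.$$
The value of the problem in [1] is
$$\mathcal C_T=\inf\{J(u,p):\ p_T\text{ has position marginal }q_T\}.$$
To price the missing velocity information, fix a phase-space density $\mu$ with position marginal $q_T$, finite second moment, and $H(\mu)<\infty$. Set
$$\mathcal C_T^\mu=\inf\{J(u,p):\ p_T=\mu\}\ge\mathcal C_T.$$
A family of competitors for $\mathcal C_T$, indexed by $T$, is *nearly optimal* if $J\le\mathcal C_T+o(1)$ as $T\to\infty$. We write $(X_T,V_T)$ for a random state with law $p_T$.

Constants $C,c$ never depend on $T$ or on the pair, and $T$ is large. Outside the theorem statements we set $\sigma=1$, by dividing $x$ and $v$ by $\sigma$. We also take $\beta<1$, since (H1) remains true when $\beta$ is lowered. Integrating (H1) along a segment, separately for $|x|\le|z|/2$ and $|x|>|z|/2$, gives
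$$|\nabla\Phi(z+x)-\nabla\Phi(z)|\le\frac{C_\beta K|x|}{(1+|z|+|x|)^{\beta}}\le C_\beta K|x|^{1-\beta}.\tag{2}$$

## III. STRUCTURE OF SOLUTIONS

We use two known facts.

* **(F1)** A narrowly continuous probability solution of a Fokker–Planck equation, with coefficients integrable against the solution, is the marginal flow of a weak solution of the associated SDE [14, Thm. 2.5].
* **(F2)** Let $Y_t=Y_0+\int_0^tu\,\mathrm ds+W_t$, with $u$ adapted and $W$ a Brownian motion. The relative entropy of the law of $Y$ with respect to Brownian motion, conditioned on the time-zero data and averaged over them, is at most $\frac12\mathbb E\int|u|^2$. Every law for which this entropy is finite arises in this way, with equality. This is Föllmer's representation; see [15].

Call a continuous process $(X,Y)$ *consistent* if $X_0\sim q_0$, $\mathbb E\sup_t|X_t|<\infty$, and
$$\dot X_t=Y_t-A_t(X_t),\qquad A_t(x):=\mathbb E\,\nabla\Phi(x-X_t).\tag{3}$$
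The field $A_t$ is monotone and $K$-Lipschitz. Let $Q$ be the law of $(X_0,Y_\cdot)$. Let $R$ be the law of the same pair when $(X_0,V_0)\sim\gamma_0$ and $Y_t=V_0+(\nabla\Phi*q_0)(X_0)+W_t$.

**Proposition 1 (Reduction to a Fixed Prior).** *Every admissible $p$ is the marginal flow of $(X_t,Y_t-A_t(X_t))$ for a consistent process with $\mathrm{KL}(Q,R)\le J$. This process satisfies*
$$\mathbb E|Y_0|\le C\big(1+\mathrm{KL}(p_0,\gamma_0)\big),\qquad\mathbb E|Y_t-Y_0|\le C\sqrt{T(1+J)}.\tag{4}$$
*Conversely, a consistent process with $\mathrm{KL}(Q,R)<\infty$ yields an admissible pair with $J\le\mathrm{KL}(Q,R)$.*

*Proof.* Realize $p$ by a process $(X,V)$ using (F1), and let $(X',V')$ be an independent copy. Then
$$\tfrac{\mathrm d}{\mathrm dt}\nabla\Phi(X-X')=\psi(X-X')(V-V').$$
Averaging over the copy gives $\frac{\mathrm d}{\mathrm dt}A_t(X_t)=-b_t[p_t](X_t,V_t)$. Hence $Y=V+A_t(X)$ satisfies $\mathrm dY=u\,\mathrm dt+\mathrm dW$, and (F2) gives the entropy bound. The first part of (4) is the entropy inequality applied to $c|v|$. The second follows from Cauchy–Schwarz.

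Conversely, (F2) supplies an adapted drift for $Y$, and the same identity gives the equation for $V=Y-A_t(X)$. Replacing the drift by its conditional expectation given $(X_t,V_t)$ yields (1) without increasing the energy. ∎

The interaction has left the objective and now enters only through the map from $Y$ to $X_T$. The reduction applies equally on subintervals. The next proposition lets us join pieces of different evolutions.

**Proposition 2 (Unit-Time Steering).** *A phase-space law $\mu_0$ can be steered to $\mu_1$ in unit time with energy at most $C\big(1+H(\mu_1)_++m_2\big)$, where $m_2$ is the sum of their second moments.*

*Proof.* The process with $b=u=0$ has a nondegenerate Gaussian transition density at time one. The mixture of its bridges with endpoint law $\mu_0\otimes\mu_1$ therefore has relative entropy at most $H(\mu_1)+C(1+m_2)$ with respect to that process started from $\mu_0$. By (F2), the mixture is generated by a drift $U$ with at most this energy, which also bounds $\sup_t\mathbb E|V_t|^2$. Take $u=U-b$, use $|b|\le K(|V|+\mathbb E|V|)$, and condition on the state as above. ∎

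We regard sample points $i,j$ as agents. For an event $G$, write $\operatorname{diam}_GZ=\sup_{i,j\in G}|Z^i-Z^j|$.

**Proposition 3 (Diameter Barrier).** *Assume (H2). Let $(X,Y)$ solve (3) on $[t_0,t_1]$, and let $\mathbb P(G)\ge\frac12$. Let $\omega\ge k$ be a $C^1$ function of time, and put $L=(8\omega/k)^{1/(1-\beta)}$. Suppose that*
$$\operatorname{diam}_GY_t\le\omega(t),\qquad|\dot L(t)|\le\omega(t),\qquad\operatorname{diam}_GX_{t_0}\le L(t_0).$$
*Then $\operatorname{diam}_GX_t\le L(t)$ on $[t_0,t_1]$.*

*Proof.* The function $\Delta=\operatorname{diam}_GX$ is Lipschitz. Let $Z=X^i-X^j$ with $i,j\in G$. The segment $[X^i,X^j]$ lies within distance $\Delta$ of every agent in $G$, and agents outside $G$ contribute monotone terms to $A_t$. Thus
$$Z\cdot\big(A_t(X^i)-A_t(X^j)\big)\ge\tfrac k2(1+\Delta)^{-\beta}|Z|^2.$$
Applying Gronwall's inequality to $|Z|$ and taking the supremum over pairs gives $\dot\Delta\le\omega-\frac k2\Delta(1+\Delta)^{-\beta}$ a.e. Wherever $\Delta\ge L$, the right side is at most $\omega-\frac k4L^{1-\beta}=-\omega\le\dot L$. ∎

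## IV. SLOW DECAY: ARRIVAL AS A FLOCK

For $\beta<2/3$, fix $a\in(\frac12,1]$ such that
$$\delta:=1-\frac{a\beta}{1-\beta}>0.$$
Such an $a$ exists exactly when $\beta<2/3$. For $\beta=2/3$, take $a=\frac12$ and $\delta=0$.

**Proposition 4 (Gathering).** *Assume (H2). If $\beta<2/3$, then $\mathcal C_T^\mu\le\frac d2\log T+C$. If $\beta=2/3$ and $\theta>0$, then $\mathcal C_T^\mu\le(\frac d2+\theta)\log T+C$ whenever $k\ge k_0(d,\theta)$.*

*Proof.* On $[0,1]$, steer $\gamma_0$ to the state in which $(X_1,Y_1)$ is uniform on a product of two centered unit balls. On $[1,T-1]$, let $Y$ be a Brownian motion conditioned, given $Y_1$, on
$$\mathcal T=\{|Y_t|\le m(T-t)^a\text{ for all }t\in[1,T-1]\},$$
where $m$ is a large constant. Let $X$ solve (3). This stage costs $-\mathbb E\log\mathbb P(\mathcal T\mid Y_1)$.

The unconditioned motion has $|Y_{T-1}|\le1$ with probability at least $cT^{-d/2}$. Given its endpoints, it is their linear interpolation plus a Brownian bridge $B_s$, which we parametrize by $s=T-1-t$. Then $\mathcal T$ holds provided that
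$$\sup_{s\le2^{j+1}}|B_s|\le(m-1)2^{ja},\qquad0\le j\le\log_2T.$$
By Chebyshev's inequality, the $j$-th event has probability at least $1-C_dm^{-2}2^{-j(2a-1)}$. Symmetric convex events are positively correlated under a centered Gaussian law [16]. Hence $\mathbb P(\mathcal T\mid Y_1)\ge cT^{-d/2}$ if $a>\frac12$. If $a=\frac12$, the bound is $cT^{-d/2-\theta}$ for a suitable $m=m(d,\theta)$.

Apply Proposition 3 to all agents, with $\omega(t)=2m(s_0+T-t)^a$ and $s_0$ a large constant. We have
$$\frac{|\dot L|}\omega=\frac a{1-\beta}\Big(\frac8k\Big)^{\frac1{1-\beta}}(2m)^{\frac\beta{1-\beta}}(s_0+T-t)^{-\delta}.$$
This is at most one for large $s_0$ when $\delta>0$, and for large $k$ when $\delta=0$. Thus $X_{T-1}$ has bounded diameter. Its mean is zero, because the construction is invariant under $(X,Y)\mapsto-(X,Y)$. So $(X_{T-1},V_{T-1})$ is bounded uniformly in $T$, and Proposition 2 steers it to $\mu$ at bounded cost. ∎

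A competitor might try to save energy by leaving $Y_T$ widely spread. The next proposition shows that the position constraint prevents this. For a consistent process, put
$$M=1+|X_0|+|Y_0|+|X_T|+\sup_{0\le s\le T}\frac{|Y_{T-s}-Y_T|}{(1+s)^a}.$$

**Proposition 5 (Positions Constrain Velocities).** *Assume (H2) and $\beta<2/3$. There are $\eta,C>0$ such that $\mathbb P(M>m)<\eta$ implies*
$$\operatorname{diam}_{\{M\le m\}}Y_T\le Cm^{1/\delta}.$$

*Proof.* It suffices to treat $G=\{M\le m,\ |Y_T|\le n\}$ for all large $n$, so that $\mathbb P(G^c)\le\eta\le\frac12$. Let $w=\operatorname{diam}_GY_T<\infty$, and suppose that $mw^{-\delta}\le\varepsilon$. We derive a contradiction by choosing first a large constant $S$, and then small constants $\eta$ and $\varepsilon$. The constants $C,C_1,\nu$ below do not depend on these choices.

*Step 1: scales.* Put $\ell=w^{1/(1-\beta)}$ and $\tau=\ell/w=\ell^\beta$. Then $\ell,\tau\ge1$ and $m\tau^a\le\varepsilon w$. On $G$,
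$$|Y_{T-s}-Y_T|\le\varepsilon w(1+s/\tau)^a.\tag{5}$$
If $T<(S+1)\tau$, then (5) and $|Y_0|\le m$ give $w\le4(S+2)\varepsilon w$, which is false for small $\varepsilon$. So $T\ge(S+1)\tau$.

Take $\omega(t)=2w\big(1+\frac{T-t}{S\tau}\big)^a$. By (5), it dominates $\operatorname{diam}_GY_t$ when $2\varepsilon S\le1$. Moreover $|\dot L|\le C\omega/S$, and $\operatorname{diam}_GX_0\le2m\le L(0)$ for small $\varepsilon$. Proposition 3 gives
$$\operatorname{diam}_GX_t\le C_1\ell\qquad\text{for }T-t\le(S+1)\tau.$$

*Step 2: the rescaled system.* Let $\langle\cdot\rangle$ denote the average over $G$, and $\|\cdot\|$ the corresponding $L^2$ norm. For $r\in[-S-1,0]$, set
$$x_i(r)=\frac{X^i_{T+r\tau}-\langle X_{T+r\tau}\rangle}\ell,\qquad y_i=\frac{Y_T^i-\langle Y_T\rangle}w,\qquad\phi(x)=\frac{\mathbb P(G)}w\nabla\Phi(\ell x).$$
Then $|x_i|\le C_1$ and $|x_i(0)|\le2\varepsilon$. The function $\phi$ is odd and satisfies $|\phi(x)-\phi(x')|\le C|x-x'|^{1-\beta}$. By (H2), $\nabla\phi\succeq\nu I_d$ on $\{|x|\le2C_1\}$ for some $\nu>0$. Equation (3) becomes
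$$\dot x_i=y_i-\langle\phi(x_i-x_\cdot)\rangle+e_i,\qquad|e_i|\le\varepsilon':=2(S+2)\varepsilon+C\eta.\tag{6}$$
The first part of the error comes from (5). The second bounds, by (2), the oscillation over $G$ of the field generated by $G^c$.

*Step 3: the system is almost at rest.* For $h\in[0,1]$ and $r\in[-S,0]$, let $z_i(r)=x_i(r)-x_i(r-h)$, so that $\langle z\rangle=0$. Symmetrizing in the two agents and using $\nabla\phi\succeq\nu I_d$ gives
$$\tfrac{\mathrm d}{\mathrm dr}\|z\|\le-\nu\|z\|+2\varepsilon'.$$
For a single agent, insert the intermediate term $\phi(x_i(r-h)-x_j(r))$. Strong monotonicity controls one difference and the Hölder bound controls the other, so
$$\tfrac{\mathrm d}{\mathrm dr}|z_i|\le-\nu|z_i|+C\|z\|^{1-\beta}+2\varepsilon'.$$
Let $\kappa=e^{-\nu S/2}+\varepsilon'$, which we may assume is at most one. The first inequality gives $\|z\|\le C\kappa$ on $[-S/2,0]$. The second then gives $|z_i(0)|\le C\kappa^{1-\beta}$ for all $i\in G$.

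Since $h$ was arbitrary, $|x_i(r)|\le C\kappa^{1-\beta}$ on $[-1,0]$. Integrating (6) over this interval yields $|y_i|\le C\kappa^{(1-\beta)^2}$. For small $\kappa$, this contradicts $\operatorname{diam}_Gy=1$. ∎

**Theorem 1 (Flocking Bridges).** *Assume (H1) and (H2) with $0\le\beta<2/3$. Then*
$$\mathcal C_T=\tfrac d2\log T+O(1),\qquad\mathcal C_T^\mu=\tfrac d2\log T+O(1).$$
*There is $\delta>0$ such that every nearly optimal family satisfies*
$$\limsup_{T\to\infty}\mathbb E|V_T-V_T'|^\delta<\infty,$$
*where $V_T'$ is an independent copy of $V_T$.*

*Proof.* Proposition 4 gives the upper bounds. Take any competitor for $\mathcal C_T$ and its consistent process, and write
$$Y_{T-s}-Y_T=B_s+\tfrac sT(Y_0-Y_T).$$
Under $R$, the process $B$ is a Brownian bridge independent of $(X_0,Y_0,Y_T)$. Let $D_B$ be the relative entropy of its law under $Q$ with respect to that bridge, and set
$$D=1+\mathrm{KL}(p_0,\gamma_0)+\frac{\mathbb E|Y_T-Y_0|^2}{2T}+D_B.$$
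The chain rule, together with the fact that conditioning reduces differential entropy, gives
$$J\ge\tfrac d2\log(2\pi T)+H(\operatorname{Law}Y_T)+D-1.\tag{7}$$

Under $R$ we can write $B_s=W_s-\frac sTW_T$. Hence $\sup_s|B_s|/(1+s)^a\le2\sup_{s\ge0}|W_s|/(1+s)^a$. Since $a>\frac12$, the right side is finite, and it has exponential moments by Fernique's theorem. The entropy inequality and (4) therefore give $\mathbb EM\le CD$.

Proposition 5 now applies to all $m\ge m_0:=CD$. Let $y_*$ be any value of $Y_T$ on $\{M\le m_0\}$. Then
$$|Y_T-y_*|\le C(M+m_0)^{1/\delta},\qquad\text{so}\qquad\mathbb E|Y_T-y_*|^\delta\le CD.\tag{8}$$
Comparison with the density proportional to $(1+|y-y_*|)^{-d-1}$, followed by Jensen's inequality, gives $H(\operatorname{Law}Y_T)\ge-C-C\log D$. Inserting this in (7) yields
$$J\ge\tfrac d2\log T+\tfrac12D-C.$$
This proves the lower bounds, and shows that $D$ is bounded along nearly optimal families. The last claim follows from (8), because $Y_T-V_T=(\nabla\Phi*q_T)(X_T)$ has a fixed integrable law. ∎

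The rate $d/2$ is that of returning a single Brownian motion to a bounded set. It does not change as $\beta$ increases from $0$ toward $2/3$.

## V. FAST DECAY: FLYING THROUGH THE TARGET

In this section $2/3\le\beta<1$. Cancelling the alignment force is too expensive when agents cross at speed $\sqrt T$. We instead aim each agent through the field.

**Proposition 6 (Aiming).** *We have*
$$\mathcal C_T\le\tfrac d2\log\tfrac{2\pi T^3}3+H(q_T)+CT^{2-3\beta},\qquad\mathcal C_T^\mu\le2d\log T+C.$$

*Proof.* Let $h(t)=\sqrt{3/T^3}\,(Tt-t^2/2)$. Then $\int\dot h^2=1$ and $\lambda:=\int_0^Th=\sqrt{T^3/3}$. Under $R$, write $W=W^\perp+\zeta h$. Here $\zeta$ is standard Gaussian and independent of $\chi=(X_0,Y_0,W^\perp)$, and $\int_0^TW^\perp=0$.

*Step 1: a frozen field.* Let $A_t=\nabla\Phi*\rho_t$, where $\rho$ is any $W_1$-continuous flow with first moments at most $r=C_0T^{3/2}$. The endpoint of $\dot X=Y-A_t(X)$ is
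$$F_\chi(\zeta)=X_0+TY_0+\lambda\zeta-\int_0^TA_t(X_t)\,\mathrm dt.\tag{9}$$
Since $A_t$ is monotone, $F_\chi$ is $\lambda$-Lipschitz. By (2), $F_\chi(\zeta)=\lambda\zeta+o(|\zeta|)$ at infinity, so $F_\chi$ is onto by Brouwer's theorem.

Keep the law of $\chi$, draw $\bar X\sim q_T$ independently, and measurably select $\zeta\in F_\chi^{-1}(\bar X)$. For every Borel set $E$,
$$\mathbb P(\zeta\in E\mid\chi)\le\int_{F_\chi(E)}q_T\le\lambda^d\int_Eq_T\circ F_\chi.$$
The resulting law $Q$ therefore satisfies
$$\mathrm{KL}(Q,R)\le\tfrac d2\log(2\pi\lambda^2)+H(q_T)+\tfrac12\mathbb E|\zeta|^2.\tag{10}$$
Let $X^*=\sup_t|X_t|$. By (2), $|A_t(X_t)|\le C(X^*+r)^{1-\beta}$. Eliminating $\zeta$ through (9) gives
$$X^*\le C\big(|X_0|+|\bar X|+T|Y_0|+T\sup|W^\perp|\big)+CT(X^*+r)^{1-\beta}.$$
By Young's inequality, $\|X^*\|_{L^2}\le C(T^{3/2}+T^{1/\beta}+Tr^{1-\beta})$, which is at most $r$ for large $C_0$. Then (9) gives $\mathbb E|\zeta|^2\le CT^{2-3\beta}$. Thus (10) is at most the claimed bound, which we call $M_1$. Also $\mathbb E\operatorname{Lip}(X)\le M_2$, with $M_2$ independent of $\rho$.

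*Step 2: consistency.* Let $\mathcal K$ be the set of laws of continuous pairs $(X,Y)$ with
$$X_0\sim q_0,\quad X_T\sim q_T,\quad\mathrm{KL}(Q,R)\le M_1,\quad\|X^*\|_{L^2}\le r,\quad\mathbb E\operatorname{Lip}(X)\le M_2.$$
It is convex and narrowly compact. It is nonempty by Step 1 with $\rho_t$ the Dirac mass at the origin. To $P\in\mathcal K$, associate the set of laws in $\mathcal K$ under which $\dot X=Y-A_t^P(X)$, where $A^P$ is the field generated by $P$. This set is convex, and it is nonempty by Step 1.

If $P_n\to P$, the second-moment bound implies that $A^{P_n}\to A^P$ uniformly, so the correspondence has closed graph. A closed correspondence with nonempty convex values, from a compact convex subset of a locally convex space to itself, has a fixed point [17]. A fixed point is consistent, and Proposition 1 gives the first bound.

*Step 3: full information.* Use instead the orthonormal directions $h_1=t/\sqrt T$ and $h_2=\sqrt{3/T^3}\,t(T-t)$. Draw $(\bar X,\bar Y)$ from the image $\bar\mu$ of $\mu$ under $(x,v)\mapsto(x,v+\nabla\Phi*q_T(x))$, which has the same entropy as $\mu$. Set $\zeta_1=(\bar Y-Y_0)/\sqrt T$, and select $\zeta_2$ as in Step 1, now with $\lambda=\sqrt{T^3/12}$. The conditional density of $(\zeta_1,\zeta_2)$ is at most $T^{2d}\bar\mu(X_T,Y_T)$. The moment bounds are unchanged, and Step 2 applies with the constraint $(X_T,Y_T)\sim\bar\mu$. ∎

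For the lower bounds we need a Gaussian estimate that holds for arbitrarily long times. Let $\mathcal N_\Sigma$ be the centered Gaussian density with covariance $\Sigma$, and let
$$G_s=\mathcal N_{\Sigma_s},\qquad\Sigma_s=\begin{pmatrix}s^3/3&-s^2/2\\-s^2/2&s\end{pmatrix}\otimes I_d.$$
Given $s_0>0$, write $s=s_0+T-t$ and $s_1=s_0+T$.

**Proposition 7 (Gaussian Bound).** *There are $\varepsilon_0,C_*>0$, depending only on $d$, with the following property. Let $\mathrm d\tilde X=(\tilde Y-\alpha_t(\tilde X))\,\mathrm dt$ and $\mathrm d\tilde Y=\mathrm dW$, started at $(x,y)$. Suppose that*
$$|\alpha_t(x')|\le\varepsilon(s)\big(s^{1/2}+|x'|/s\big)$$
*for a continuous function $\varepsilon$, and put $I=\int_{s_0}^{s_1}\varepsilon(s)\,\mathrm ds/s$. If $\sup\varepsilon\le\varepsilon_0$ or $I\le\varepsilon_0$, then*
$$\mathbb E\,G_{s_0}(\tilde X_T,\tilde Y_T)\le e^{C_*I}s_1^{-2d}\,\mathcal N_\Sigma\big(s_1^{-3/2}x,\ s_1^{-1/2}y\big),$$
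*where $\Sigma$ does not depend on $(x,y)$ and $0\preceq\Sigma-\Sigma_1\preceq C_*\min(I,\varepsilon_0)I_{2d}$.*

*Proof.* Let $\Lambda=1/\varepsilon_0$, and let $\Theta_s$ be the centered Gaussian density that solves
$$\partial_s\Theta=y\cdot\nabla_x\Theta+\tfrac12\Delta_y\Theta+\tfrac12\Lambda\varepsilon(s)\,(s^2\Delta_x+\Delta_y)\Theta,\qquad\Theta_{s_0}=G_{s_0}.$$
Its covariance is
$$\Sigma_s+\Lambda\int_{s_0}^s\varepsilon(r)\begin{pmatrix}r^2+(s-r)^2&r-s\\r-s&1\end{pmatrix}\otimes I_d\,\mathrm dr.$$
In the variables $z=(s^{-3/2}x,s^{-1/2}y)$, this exceeds $\Sigma_1$ by a positive semidefinite matrix of norm at most $3\Lambda s^{-1}\int_{s_0}^s\varepsilon\le3\Lambda\min(I,\varepsilon_0)\le3$. Hence, with constants independent of $\Lambda$,
$$(s^2\Delta_x+\Delta_y)\Theta\ge\frac{c|z|^2-C}s\,\Theta,\qquad|\alpha_t\cdot\nabla_x\Theta|\le C\varepsilon(s)\frac{1+|z|^2}s\,\Theta.$$
For large $\Lambda$, the added diffusion absorbs the terms in $|z|^2$, and
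$$\big(-\partial_s+(y-\alpha_t)\cdot\nabla_x+\tfrac12\Delta_y\big)\Theta\le C_*\frac{\varepsilon(s)}s\,\Theta.$$
Itô's formula and Gronwall's inequality complete the proof. ∎

Now fix an admissible pair, with position marginals $\rho_t$ and field $A_t$. Let $\Gamma$ be the law of the solution of $\dot X=Y-A_t(X)$ when $(X_0,Y)\sim R$ and $A$ is held fixed. This is the prior $\Gamma(P)$ of [1] in the new variables. Proposition 1 and the entropy inequality give
$$J\ge\mathbb Ef(X_T,Y_T)-\log\mathbb E_\Gamma e^{f(X_T,Y_T)}\tag{11}$$
for $f$ bounded above. This remains true if the same independent noise is added to $(X_T,Y_T)$ under both laws.

For $(x,w)\in\mathbb R^{2d}$, define the arrival path $\xi$ by
$$\dot\xi_t=\sqrt Tw-A_t(\xi_t),\qquad\xi_T=x.$$
By (2), the process $(X-\xi,\,Y-\sqrt Tw)$ under $\Gamma$ has the form required in Proposition 7, with
$$\varepsilon(s)=C_\beta Ks\int\big(|\xi_t-\tilde x|+s^{3/2}\big)^{-\beta}\rho_t(\mathrm d\tilde x)\le C_\beta Ks^{1-3\beta/2}.\tag{12}$$
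Write $I(x,w)$ for the corresponding integral.

**Proposition 8 (Most Arrival Paths Miss the Swarm).** *Let $g$ be a bounded probability density, and let $\tau=T-t>0$. Uniformly in $x$ and $\rho$,*
$$\int\frac{\varepsilon(s)}s\,g(w)\,\mathrm dw\le C(\tau\sqrt T)^{-\beta},$$
*where $C$ may depend on $s_0$ and $\sup g$.*

*Proof.* Consider two arrival paths $\xi,\xi'$ with the same $x$, and put $v=\sqrt T(w-w')$. Suppose that $|v|\ge C_2\tau^{(1-\beta)/\beta}$, with $C_2$ so large that $C_\beta K(2|v|\tau)^{1-\beta}\le|v|/2$. Follow the paths backward from $T$. As long as $|\xi-\xi'|\le2|v|\tau$, the derivative of $\xi-\xi'$ is within $|v|/2$ of $v$. This condition therefore persists on $[t,T]$, and $|\xi_t-\xi'_t|\ge|v|\tau/2$.

Let $r\ge s^{3/2}$. Since $\tau^{1/\beta}\le Cs^{3/2}$, the set $\{w:|\xi_t-\tilde x|\le r\}$ has diameter at most $Cr/(\tau\sqrt T)$, for every $\tilde x$. Thus, for $w\sim g$, the variable $\Xi=|\xi_t-\tilde x|+s^{3/2}$ satisfies $\mathbb P(\Xi\le r)\le Cr/(\tau\sqrt T)$ for all $r>0$. As $\beta<1$, this gives $\mathbb E\,\Xi^{-\beta}\le C(\tau\sqrt T)^{-\beta}$. Integrate over $\tilde x$. ∎

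To use these estimates, let $(N^x,N^y)\sim G_{s_0}$ be independent noise, and put
$$\hat X=X_T-N^x,\qquad\hat V=(Y_T-N^y)/\sqrt T.$$
Denote the density of $(\hat X,\hat V)$ under $\Gamma$ by $T^{-3d/2}n_T$. Whenever Proposition 7 applies at $(x,w)$,
$$n_T(x,w)\le e^{C_*I}\,\mathbb E_R\,\mathcal N_\Sigma\Big(\frac{X_0-\xi_0}{s_1^{3/2}},\frac{Y_0-\sqrt Tw}{s_1^{1/2}}\Big)\le Ce^{C_*I}g_T(w).\tag{13}$$
Here $g_T$ is the law of $Y_0/\sqrt T$ under $R$, convolved with a fixed, sufficiently wide Gaussian density $g$. The densities $g_T$ are uniformly bounded and converge to $g$ in $L^1$.

**Theorem 2 (Fly-Through Bridges).** *Assume (H1) with $\beta>2/3$ and any $K$. Then*
$$\mathcal C_T=\frac d2\log\frac{2\pi\sigma^2T^3}3+\int q_T\log q_T+o(1),\qquad\mathcal C_T^\mu=2d\log T+O(1).$$
*Along every nearly optimal family, $V_T/\sqrt T$ converges in law to the centered Gaussian with covariance $\frac{\sigma^2}4I_d$.*

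*Proof.* Proposition 6 gives the upper bounds.

*Step 1: a uniform bound.* If $s_0$ equals a large constant $s_*$, then (12) gives $\sup\varepsilon\le\varepsilon_0$ and $I\le C$. Hence $n_T\le Cg_T$. At $(x,w)=(0,0)$ this says $\mathbb E_\Gamma G_{s_*}(X_T,Y_T)\le CT^{-2d}$. Taking $f=\log G_{s_*}$ in (11) proves $\mathcal C_T^\mu\ge2d\log T-C$.

From now on, fix a small $s_0$. Since $G_{s_0}\le CG_{s_*}$, we still have $n_T\le Cg_T$, with $C$ depending on $s_0$.

*Step 2: the limiting bound.* Consider a nearly optimal family, so that $J=O(\log T)$. By (2)–(4), the quantity $r=\sup_t\mathbb E|X_t|$ satisfies
$$r\le CT^{3/2}\sqrt{\log T}+CTr^{1-\beta}.$$
Hence $r\le CT^{3/2}\sqrt{\log T}$. For fixed $(x,w)$, the same argument bounds $\sup_t|\xi_t|$. Consequently $\sup_t|A_t(\xi_t)|=o(\sqrt T)$, and $\xi_0/T^{3/2}\to-w$.

Proposition 8 gives $\int I(x,w)g(w)\,\mathrm dw\le CT^{1-3\beta/2}\to0$. For fixed $x$, therefore, (13) applies outside a set of vanishing $g$-measure, and its middle term converges in $g$-measure to
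$$G_1(w,-w)=\Big(\frac3{2\pi}\Big)^{d/2}\mathcal M(w),\qquad\mathcal M:=\mathcal N_{I_d/4}.$$
Let $\varphi$ be the standard Gaussian density. Step 1 and dominated convergence give
$$\iint\varphi(x)\big(n_T(x,w)-G_1(w,-w)\big)_+\,\mathrm dx\,\mathrm dw\to0.\tag{14}$$

*Step 3: duality.* Let $f_1,f_2$ be bounded and Lipschitz. Apply (11) to $\log\varphi(\hat X)+f_1(\hat X)+f_2(\hat V)$, and use (14). The law of $\hat X$ does not depend on $T$, and $\hat V-V_T/\sqrt T\to0$ in $L^1$. Let $T\to\infty$, then let $s_0\to0$, and finally optimize over $f_1$ using
$$\sup_{f_1}\Big\{\int f_1q_T-\log\int e^{f_1}\varphi\Big\}=\mathrm{KL}(q_T,\varphi).$$
The result is
$$\liminf_{T\to\infty}\Big[J-\tfrac d2\log\tfrac{2\pi T^3}3-H(q_T)-\mathbb Ef_2\big(V_T/\sqrt T\big)\Big]\ge-\log\int e^{f_2}\mathcal M.$$
With $f_2=0$, this is the lower bound for $\mathcal C_T$. Combined with the upper bound, it gives $\limsup\mathbb Ef_2(V_T/\sqrt T)\le\log\int e^{f_2}\mathcal M$. Replacing $f_2$ by $\pm\theta f_2$, dividing by $\theta$, and letting $\theta\downarrow0$ proves the convergence in law. ∎

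Above the threshold, even strong alignment contributes nothing to the constant term of $\mathcal C_T$. At the threshold, the strength matters.

**Theorem 3 (Critical Decay).** *Assume (H1) with $\beta=2/3$.*

*(a) If $K\le K_0(d,\sigma)$, then $\mathcal C_T=\frac{3d}2\log T+O(1)$. Along nearly optimal families, the laws of $V_T/\sqrt T$ are tight as $T\to\infty$, and all their limit points are absolutely continuous.*

*(b) If $\theta>0$ and (H2) holds with $k\ge k_0(d,\sigma,\theta)$, then $\mathcal C_T\le\mathcal C_T^\mu\le(\frac d2+\theta)\log T+O(1)$.*

*(c) If $d=1$, then $\mathcal C_T\ge\frac12\log T-O(1)$ for every $K$.*

*Proof.* (a) The upper bound is Proposition 6. Take $s_0=1$. For small $K$, (12) gives $\varepsilon\le C_\beta K\le\varepsilon_0$, so (13) holds everywhere. Put $\kappa=2C_*C_\beta K$, and assume $\kappa<\frac13$. Differentiating $\exp\big(2C_*\int_s^{s_1}\varepsilon(r)\,\mathrm dr/r\big)$ in $s$ shows that
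$$e^{2C_*I}\le1+2C_*\int_1^{s_1}\frac{\varepsilon(s)}s\Big(\frac{s_1}s\Big)^\kappa\mathrm ds.$$
By Proposition 8,
$$\int e^{2C_*I}g_T\,\mathrm dw\le1+C\int_0^T(\tau\sqrt T)^{-2/3}(T/\tau)^\kappa\,\mathrm d\tau\le C.$$
Cauchy–Schwarz now gives $\int_En_T(x,w)\,\mathrm dw\le Cg_T(E)^{1/2}$ for all Borel sets $E$. Applying (11) to $\log\varphi(\hat X)+\theta\mathbf 1_E(\hat V)$ yields, for every $\theta\ge0$,
$$J\ge\tfrac{3d}2\log T-C+\theta\,\mathbb P(\hat V\in E)-\log\big(1+e^\theta g_T(E)^{1/2}\big).$$
The choice $\theta=0$ proves the lower bound. For a nearly optimal family, the choice $e^\theta=g_T(E)^{-1/2}$ gives $\mathbb P(\hat V\in E)\le C/\log(1/g_T(E))$. Apply this to complements of large balls and to open sets of small Lebesgue measure.

(b) This is Proposition 4.

(c) Under $\Gamma$, write $W_t=B_t+\zeta t/\sqrt T$, with $B$ a bridge and $\zeta$ standard Gaussian. Since $0\le\partial_xA_t\le K$,
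$$\partial_\zeta X_T\ge\int_0^T\frac t{\sqrt T}\,e^{-K(T-t)}\,\mathrm dt\ge c\sqrt T.$$
So $X_T$ has density at most $CT^{-1/2}$ under $\Gamma$, and $J\ge H(q_T)+\frac12\log T-C$. ∎

## VI. EXAMPLE

Take $d=1$ and the classical weight $\psi(x)=K(1+x^2)^{-\gamma}$, for which $\beta=2\gamma$. For every $K>0$, Theorems 1 and 2 give the following.

| Decay | $\mathcal C_T$ | $\mathcal C_T^\mu$ | Relative speed at arrival |
|---|---|---|---|
| $0\le\gamma<1/3$ | $\frac12\log T+O(1)$ | $\frac12\log T+O(1)$ | bounded in probability |
| $\gamma>1/3$ | $\frac32\log T+O(1)$ | $2\log T+O(1)$ | of order $\sqrt T$ |

For $1/3<\gamma\le1/2$, every finite noiseless swarm flocks, yet the optimally steered noisy swarm does not arrive as a flock. At $\gamma=1/3$, Theorem 3 shows that $\mathcal C_T/\log T\to3/2$ for small $K$, while all limit points of this ratio approach $1/2$ as $K\to\infty$.

Next, take the data of [1, Sec. V] on the whole line. Keep its Gaussian alignment weight and omit its repulsive force. There $\sigma=0.5$, and $q_T$ is Gaussian with standard deviation $0.35$. Theorem 2 gives
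$$\mathcal C_T=\tfrac32\log T+\tfrac12\log\frac{(0.5)^2}{3e\,(0.35)^2}+o(1),$$
where the constant is approximately $-0.69$. The rescaled terminal velocity $V_T/\sqrt T$ converges in law to a Gaussian with standard deviation $0.25$.

## VII. CONCLUDING REMARKS

For Hessian alignment with power-law decay, the exponent $2/3$ separates two kinds of long-horizon bridges. Below it, a spatial snapshot suffices to produce a flock. Above it, a terminal velocity law must be imposed separately, at an additional cost of $\frac d2\log T+O(1)$.

We have not identified the constant term in Theorem 1 or the growth rate at intermediate critical couplings. The main open case is that of scalar weights in dimension $d\ge2$, where Proposition 1 is unavailable. There, a formal overdamped calculation points to the free energy $\int\rho\log\big(\rho/(\psi*\rho)\big)$ and to the rate $(d-\beta)/(2-2\beta)$ for $\beta<2/3$. This agrees with Theorem 1 when $d=1$ or $\beta=0$, and is otherwise a conjecture.
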